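# Invisible Cycles: Limits of Learning Hawkes Causal Structure from One Window of Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When events are logged only as counts, causal direction must be read from the count distribution. Recent work on Cyclic Structural Hawkes Processes (C-SHPs) shows that the law of the counts in one window determines the directed graph if all kernels are exponential with a common decay rate. We study how far this extends to bounded nonincreasing kernels, for processes with positive constant baselines and empty initial history. If the kernels are constant across the first window, a directed triangle with self-loops and its reversal can have exactly the same count law in that window. On $d$ types, $(1-o(1))3^{\binom d2}$ graphs can share one such law, which is optimal for these kernels. In contrast, any single window identifies the graph among models whose self-excitation kernels have no plateau at lag zero, even if every edge has its own unknown kernel. Hence, for a shared kernel shape and $d\ge3$, the absence of a plateau is necessary and sufficient for identification from every single window. The triangle also limits the exponential model. For suitable fixed stable parameters, orienting it from first-window counts takes $\Theta(\Delta^{-6})$ independent records as the width $\Delta$ tends to zero, whereas $O(\Delta^{-2})$ suffice if the two halves of the window are reported separately.

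## 1 INTRODUCTION

Hawkes processes describe how events of one type trigger events of another, and their nonzero kernels define a directed causal graph (Hawkes, 1971). Many logs record only how many events of each type fell in a window, so the order that separates cause from effect is lost. Structural Hawkes Processes address this loss with an acyclic model of the counts within a window (Qiao et al., 2023).

The C-SHP paper (Anonymous, 2026) removes acyclicity. Its Theorem 4 states that, for kernels $\alpha_{uv}e^{-\beta t}$ with $\beta>0$, the marginal law of a single window determines every edge and self-loop. This leaves open whether identifiability comes from Poisson branching itself or from the decay of the kernel. The proof suggests that decay matters: for a target with a self-loop, its witness can cancel to leading order, and a logarithmically small term from the exponential kernel's ODE is then needed.

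We show that without decay the cancellation can be exact, so that the whole count law is blind to the direction of a cycle. We also show that any immediate decay of the self-excitation kernels restores identifiability. The difficulty in the second result is that general kernels admit no finite-dimensional ODE. We instead take two limits of the generating function, in opposite orders, and prove that they cannot both cancel.

Our contributions are the following.

1. We construct different cyclic graphs with identical first-window laws, using kernels that are flat across the window. Among such models, we prove that ambiguity requires both self-loops and a longer directed cycle, and we find the asymptotic size of the largest equivalence class.
2. We extend single-window identifiability to unknown, edge-specific, bounded nonincreasing kernels, provided no self-excitation kernel starts with a plateau. The construction shows that this proviso cannot be dropped.
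3. In the exponential model, we prove that first windows with at most three events cannot orient the triangle. We also prove a sample lower bound that is sharp for short windows and small baselines.

## 2 PRELIMINARIES

**Definition 1 (Hawkes Model).** For $V=\{1,\dots,d\}$, the process starts with no events at time zero and has intensities
$$\lambda_v(t)=\mu_v+\sum_{u\in V}\int_{(0,t)}\phi_{uv}(t-t')\,dN_u(t').$$
Its count vector in the window $((k-1)\Delta,k\Delta]$ is denoted by $Y_k$.

**Assumption 1 (Monotone Kernels).** Each $\mu_v$ is a positive constant, and each $\phi_{uv}:[0,\infty)\to[0,\infty)$ is nonincreasing and right-continuous.

This assumption holds throughout. Write $\alpha_{uv}=\phi_{uv}(0)$ and $\bar\alpha=\max_{u,v}\alpha_{uv}$. The graph contains $u\to v$ when $\alpha_{uv}>0$. Stability is not required. On a bounded interval, the total count is dominated by a linear birth process with immigration, so it has an exponential moment of some positive order.

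**Definition 2 (Peaked and Flat Models).** A nonzero kernel is *peaked* if $\phi(t)<\phi(0)$ for every $t>0$. A model is *peaked* if every nonzero self-kernel $\phi_{vv}$ is peaked. Given $\Delta$, a kernel is *flat* if it is constant on $[0,\Delta)$, and a model is *flat* if all its kernels are.

Exponential, Gaussian and shifted power-law kernels are peaked. A box kernel of length at least $\Delta$ is flat.

## 3 IDENTIFIABILITY

### 3.1 Generating Function of One Window

We use the Poisson-cluster representation (Hawkes & Oakes, 1974), as C-SHP does. Let $F_v(s)$ be the generating function of the counts in a cluster whose type-$v$ root occurs $s$ time units before the window ends. With $(\phi*F)(s)=\int_0^s\phi(s-u)F(u)\,du$,
$$F_v=z_vE_v\exp\Big\{\sum_w\phi_{vw}*F_w\Big\},\qquad E_v(s)=\exp\Big\{-\sum_w\int_0^s\phi_{vw}\Big\}.\tag{1}$$
A bounded solution is unique by Gronwall's inequality.

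Let $N_0$ be the number of events before the window. Let $\xi_v(s)$ be their contribution to $\lambda_v(k\Delta-s)$, which is nondecreasing in $s$ and lies in $[0,\bar\alpha N_0]$. Given the past, roots arrive at rates $\mu_v+\xi_v$. Writing $\widehat{\mathbb E}=\mathbb E[\,\cdot\mid Y_k=0]$ and $\langle f,g\rangle=\int_0^\Delta fg$, we obtain, for $\boldsymbol z\in[0,1]^d$,
$$\ell(\boldsymbol z):=\log\frac{\mathbb E\,\boldsymbol z^{Y_k}}{\Pr(Y_k=0)}=\sum_v\mu_v\int_0^\Delta F_v+\log\widehat{\mathbb E}\exp\Big\{\sum_v\langle\xi_v,F_v\rangle\Big\}.\tag{2}$$
We call the last term the *history term*. It vanishes for $k=1$.

### 3.2 Motivating Example

Take three types with common baseline $\mu$ and kernels $\alpha A^\pm_{uv}h(t)$, where
$$A^+=\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix},\qquad A^-=(A^+)^\top.\tag{3}$$
Apart from self-loops, the graphs are $1\to2\to3\to1$ and its reversal.

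**Hiding the direction.** Suppose $h=1$ on $[0,\Delta)$. Equation (1) becomes $F_v'=\alpha F_v(F_v+2F_{v\pm1}-3)$, with indices modulo 3. In either orientation, summing over $v$ completes a square, and $S=F_1+F_2+F_3$ satisfies $S'=\alpha(S^2-3S)$. Since (2) depends only on $S$ when $k=1$,
$$\mathbb E\,\boldsymbol z^{Y_1}=\Big(e^{3\alpha\Delta}-(e^{3\alpha\Delta}-1)\frac{z_1+z_2+z_3}{3}\Big)^{-\mu/\alpha}.$$
The complete graph with all weights $\alpha$ gives the same law. All three models are stable if $h=\mathbf 1_{[0,\Delta)}$ and $3\alpha\Delta<1$.

**Restoring the direction.** With a flat kernel, all earlier events are equally likely to be the parent of a new event. The identity above says that direction disappears after averaging over the resulting family trees. Decay favors recent parents and disturbs this average.

### 3.3 Structural Identifiability

The example can be inserted at any flat self-loop of any network.

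**Theorem 1 (Invisible Circulations).** *Suppose type $c$ has a nonzero flat self-kernel. Let $K$ be an antisymmetric $m\times m$ matrix with zero row sums and entries in $[-1,1]$. Replace $c$ by types $c_1,\dots,c_m$, with*
$$\mu_{c_i}=\frac{\mu_c}{m},\qquad \phi_{c_ic_j}=\frac{1+K_{ij}}{m}\phi_{cc},\qquad \phi_{uc_i}=\frac{\phi_{uc}}{m},\qquad \phi_{c_iu}=\phi_{cu}\quad(u\ne c).$$
*The new law of $Y_1$ is obtained from the original one by assigning each type-$c$ event independently and uniformly to one of the $c_i$. In particular, it does not depend on $K$.*

The next theorem shows that the self-loops, the cycle and the factor 2 in (3) are all forced.

**Theorem 2 (Necessary Conditions for Ambiguity).** *Two flat models with the same law of $Y_1$ have the same self-loops. If $a\to b$ is an edge of the second model but not of the first, then in the first model*
$$\alpha_{aa},\alpha_{bb}>0,\qquad \alpha_{ba}=2\alpha_{aa},\qquad \frac{\mu_a}{\alpha_{aa}}=\frac{\mu_b}{\alpha_{bb}},\qquad \sum_w\alpha_{aw}=\sum_w\alpha_{bw},\tag{4}$$
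*and $a$ lies on a directed cycle of length at least two.*

Among flat models, a graph is therefore identifiable if it has no self-loops, or if it has no cycles other than self-loops. When both are present, almost all orientations of the complete graph can be indistinguishable.

**Corollary 1 (Largest Equivalence Class).** *Let $M_d$ be the largest number of distinct graphs realized by flat $d$-type models sharing one law of $Y_1$. Then $M_1=M_2=1$, $M_d\ge3$ for $d\ge3$, and*
$$(1-o(1))\,3^{\binom d2}\le M_d\le3^{\binom d2}.$$
*The lower bounds hold with stable models that share a box kernel shape.*

Immediate decay of the self-kernels removes all of this ambiguity.

**Theorem 3 (Identifiability of Peaked Models).** *Fix $k\ge1$ and $\Delta>0$. Two peaked models with the same law of $Y_k$ have the same directed graph, including self-loops. The kernels may differ between edges and between the two models.*

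This contains the identifiability conclusion of C-SHP's Theorem 4 and covers, for example, edge-specific decay rates. Applying (3) to a window inside a plateau gives the converse for shared shapes.

**Corollary 2 (Exact Kernel Criterion).** *Let $d\ge3$, and let $h\ge0$ be nonincreasing and right-continuous with $h(0)=1$. In the family $\phi_{uv}=\alpha_{uv}h$, the law of $Y_k$ determines the graph for every $k$ and $\Delta$ if and only if $h(t)<1$ for all $t>0$.*

## 4 SAMPLE COMPLEXITY

We return to the exponential model. Let $P^\pm$ be the laws of $Y_1$ for (3) with $h(t)=e^{-\beta t}$. These models are stable when $3\alpha<\beta$. Write $|y|=y_1+y_2+y_3$.

**Theorem 4 (Cost of Orienting a Triangle).** *Let $\mu,\alpha,\beta,\Delta>0$ be known, and let $0<\delta\le1/8$.*

*(i) Low counts. $P^+(y)=P^-(y)$ whenever $|y|\le3$.*

*(ii) Lower bound. Any test between $P^+$ and $P^-$ that uses $n$ independent records and has both error probabilities at most $\delta$ satisfies*
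$$n\ge\frac{\log(1/(4\delta))}{14\,\mu\Delta\,(\beta\Delta)^2\,(e^{3\alpha\Delta}-1)^3}.$$

*(iii) Sharpness. If $\mu\le\alpha$, $\alpha\Delta\le1$ and $\beta\Delta\le1$, the optimal number of records is*
$$\Theta\Big(\frac{\log(1/\delta)}{\mu\alpha^3\beta^2\Delta^6}\Big),$$
*with absolute constants. Under the same conditions, $O(\log(1/\delta)/(\mu\alpha\Delta^2))$ records suffice if each reports the two halves of the window separately.*

Part (i) bears on the local signatures in Theorem 3 of C-SHP. For a target with a self-loop, that theorem corrects a third derivative at the origin by a term involving unknown parameters. In the first window, the two triangles share all derivatives at the origin up to order three. No rule based on those derivatives alone can therefore supply the correction.

## 5 CONCLUSION

Among bounded nonincreasing shared kernel shapes on at least three types, a plateau at lag zero is exactly what prevents identification from every single window. For flat models the failure requires cycles, and it can conceal almost every orientation of a complete graph. The same construction gives a sharp sample bound for the exponential triangle in short windows.

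The counterexamples and lower bound concern the first window, and make no claim about the joint law of several windows. Corollary 2 quantifies over all windows. For kernels with a plateau, we do not settle identifiability from a later window or from a window longer than the plateau.

## REFERENCES

M. Achab, E. Bacry, S. Gaïffas, I. Mastromatteo, and J.-F. Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. *ICML*, 2017.

Anonymous. Cyclic structural Hawkes processes for learning causal structure from discrete-time event sequences. Submitted to ICLR 2027, 2026.

F. Cheysson and G. Lang. Spectral estimation of Hawkes processes from count data. *Annals of Statistics*, 50(3), 2022.

A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58(1):83–90, 1971.

A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11(3):493–503, 1974.

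J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.

C. Kresin, Y. Tang, B. Baeumer, and T. Wang. Orientation in Poisson cluster processes via imaginary bispectra. arXiv:2605.13004, 2026.

J. Linkerhägner, M. Bortolasi, L. Baldassari, M. V. de Hoop, and I. Dokmanić. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.

C. Mailler and J.-F. Marckert. Measure-valued Pólya urn processes. *Electronic Journal of Probability*, 22, 2017.

R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM Journal on Applied Mathematics*, 29(2):243–253, 1975.

E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.

J. Qiao, R. Cai, S. Wu, Y. Xiang, K. Zhang, and Z. Hao. Structural Hawkes processes for learning causal structure from discrete-time event sequences. *IJCAI*, 2023.

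Y. Xiang, J. Qiao, Z. Liang, Z. Zeng, R. Cai, and Z. Hao. On the identifiability of Poisson branching structural causal model using probability generating function. *NeurIPS*, 2024.

## A Related Work

**Causal discovery from counts.** Qiao et al. (2023) identify acyclic instantaneous structure, and Xiang et al. (2024) apply generating functions to Poisson branching causal models. Cheysson & Lang (2022) estimate Hawkes parameters from the spectrum of a sequence of windows. C-SHP is the closest work. Continuing the generating function along a negative axis is its idea, and Lemmas 1 and 3 adapt its arguments to general kernels. Our treatment of targets with self-loops is different.

**Indistinguishable mechanisms.** Achab et al. (2017) use third-order integrated cumulants because second-order ones do not suffice. Jung & Lee (2026) match the mean and spectrum of Hawkes and common-signal models. Kresin et al. (2026) observe that a one-sided uniform kernel makes the imaginary bispectrum vanish. These ambiguities concern particular moments, whereas Theorem 1 matches the complete count law of fully observed networks.

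**Lower bounds and event order.** Linkerhägner et al. (2026) study how the required observation time grows with dimension when timestamps are available. Mossel & Sridhar (2026) detect excitation from short ordered patterns, the principle behind our half-window test. Theorem 4 measures the cost of losing that order.

**Competition equations and urns.** The closed equation for the sum in Section 3.2 is the cancellation found by May & Leonard (1975) for three cyclically competing species. Describing urns as Markov chains on recursive trees is also established (Mailler & Marckert, 2017). We use both ideas to compare causal models.

## B Proofs of the Main Theoretical Results

Functions on $[0,\Delta]$ are extended by zero to negative arguments. Positive constants $c,C$ may change between lines and do not depend on the parameter tending to a limit.

### B.1 Proof of Theorem 1

Write $\alpha=\alpha_{cc}$ and $S=m^{-1}\sum_iF_{c_i}$ in the new model. The equations for the other types involve the copies only through $\phi_{uc}*S$, and their factors $E_u$ are unchanged. The zero row sums give $E_{c_i}=E_c$. Hence $F_{c_i}=wf_i$, where
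$$w=E_c\exp\Big\{\sum_{u\ne c}\phi_{cu}*F_u\Big\},\qquad f_i(s)=z_{c_i}\exp\Big\{\frac\alpha m\sum_j(1+K_{ij})\int_0^sF_{c_j}\Big\}.$$
Let $\bar f$ and $\bar z$ be the averages of the $f_i$ and the $z_{c_i}$. By antisymmetry,
$$\bar f'=\frac{\alpha w}{m^2}\sum_{i,j}(1+K_{ij})f_if_j=\alpha w\bar f^2=\alpha S\bar f.$$
Thus $S=\bar z\,w\exp(\phi_{cc}*S)$. It follows that $S$ and the other $F_u$ solve the original system (1) with $z_c=\bar z$. By (2), the new $\ell$ is the original $\ell$ evaluated at $z_c=\bar z$. This substitution is exactly independent uniform assignment. ∎

### B.2 Continuation Along Negative Axes

Let $\Omega$ be the set of real $\boldsymbol z$ for which (1) has a continuous solution on $[0,\Delta]$. Local solutions exist by contraction and continue as long as they remain bounded. If all $z_v\le1$, Picard iteration from zero preserves $F_v\le1$ and $|F_v|\le|z_v|$. Hence $(-\infty,1]^d\subset\Omega$.

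Fix $\eta_0>0$ with $\mathbb Ee^{\eta_0N_0}<\infty$. Call $\boldsymbol z\in\Omega$ *regular* if $k=1$ or $\bar\alpha\sum_v\int_0^\Delta\max(F_v,0)<\eta_0$. Define $\ell$ at regular points by the right side of (2). Every nonpositive point is regular.

The law of the past under $\widehat{\mathbb E}$ has a positive bounded density with respect to its original law. In particular, $p_0:=\widehat{\Pr}(N_0=0)>0$.

**Lemma 1 (Analytic transfer).** *The set $\Omega$ is open. If two models have the same law of $Y_k$, their functions $\ell$ agree near every point joined to the origin by a path that is regular for both.*

*Proof.* View (1) as an analytic equation in $C([0,\Delta])^d$. Its derivative in $F$ is the identity minus a Volterra operator with bounded kernel, and so is invertible. By the implicit function theorem, $\Omega$ is open and $F$ is analytic in $\boldsymbol z$. The regular set is therefore open.

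In a complex neighborhood of a regular point, the integrand of the history term is bounded by $e^{\eta_0N_0}$. Its expectation is thus analytic, and it is positive at real points. Both functions $\ell$ are consequently real analytic on the common regular set. They agree on some cube $(0,\varepsilon)^d$, so the identity theorem applies. ∎

Suppose now that $\alpha_{bb}>0$, and put $h=\phi_{bb}/\alpha_{bb}$. Define a measure $\pi$ on $(0,\infty)$ by $\pi((0,t])=1-h(t)$. Its renewal measure $U=\sum_{j\ge0}\pi^{*j}$ is locally finite and has $U(\{0\})=1$. Set $u_0=U([0,\Delta])$.

For $q<0$, put $Q=\alpha_{bb}|q|$ and $L=\log Q$. We always take $Q\ge3$. For continuous $y$, let $X=X^y$ solve
$$X'=QE_b\exp\{y-h*X'\},\qquad X(0)=0.\tag{5}$$
The solution exists on $[0,\Delta]$ because $0<X'\le Qe^y$, and Fubini's theorem gives $h*X'=X-\pi*X$. When $z_b=q$, equation (1) says that $F_b=-(X^y)'/\alpha_{bb}$ with $y=\sum_{w\ne b}\phi_{bw}*F_w$.

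**Lemma 2 (Response of a self-exciting target).**

*(i) $\log(1+cQs)\le X^0(s)\le u_0\log(1+Q\Delta)$.*

*(ii) $\sup_{[0,s]}|X^y-X^{\tilde y}|\le u_0\sup_{[0,s]}|y-\tilde y|$.*

*(iii) If $h$ is peaked and $0<\eta\le\Delta$, then $X^0(s)-X^0(s-\eta)\ge c_\eta L-C_\eta$ for $s\in[\eta,\Delta]$.*

*(iv) If $h$ is peaked and $y$ is fixed with $y(0)=0$, then $X^y-X^0\to U*y$ uniformly as $Q\to\infty$.*

*Proof.* (i) Write $X=X^0$ and $W=X-\pi*X$. The lower bound follows from $(e^X)'=QE_be^{\pi*X}\ge cQ$. Since $\pi*X$ is Lipschitz and nondecreasing, $W'\le X'\le Qe^{-W}$ almost everywhere. Therefore
$$W\le\log(1+Q\Delta),\tag{6}$$
and $X=U*W$ gives the upper bound.

(ii) Let $\zeta=X^y-X^{\tilde y}$. By the mean value theorem, $\zeta'=\kappa(y-\tilde y-\zeta+\pi*\zeta)$, where $\kappa>0$ lies between $(X^y)'$ and $(X^{\tilde y})'$. Hence
$$\zeta=T(y-\tilde y+\pi*\zeta),\qquad Tf(s)=\int_0^s\kappa(u)e^{-\int_u^s\kappa}f(u)\,du.\tag{7}$$
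The kernel of $T$ is nonnegative with mass at most one. If $|y-\tilde y|\le\varepsilon$ on $[0,s]$, the running maximum $\zeta^*$ of $|\zeta|$ satisfies $\zeta^*\le\varepsilon+\pi*\zeta^*$ there. Iteration gives $\zeta^*\le u_0\varepsilon$.

(iii) Since $h$ is peaked and right-continuous, there is $\eta'\in(0,\eta/2)$ with $h(\eta')>h(\eta/2)$. Put $\Gamma(s)=X(s)-X(s-\eta)$.

For $s\ge\eta$, some $t\in[s-\eta/2,s]$ has $X'(t)\le2\Gamma(s)/\eta$. By (5), $W(t)\ge L-C-\Gamma(s)$. Monotonicity of $h$ also gives
$$W(s-\eta)-W(t)\ge[h(\eta')-h(\eta/2)]\,[X(s-\eta)-X(s-\eta-\eta')]-\Gamma(s).$$
By (6), the left side is at most $C+\Gamma(s)$. Consequently $\Gamma(s-\eta')\le C(1+\Gamma(s))$. After at most $\lceil\Delta/\eta'\rceil$ such steps, the argument lies in $[\eta/2,\eta)$, where $\Gamma=X\ge L-C$ by (i). Thus $L-C\le C(1+\Gamma(s))$.

(iv) Take $\tilde y=0$ in (7). By (ii), $\zeta$ is bounded uniformly in $Q$, so $\kappa\ge c(X^0)'$. By (iii), $\int_{s-\eta}^s\kappa\to\infty$ uniformly in $s\in[\eta,\Delta]$, for every $\eta>0$.

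The function $\zeta_\infty=U*y$ is continuous and vanishes at zero. Hence $T\zeta_\infty\to\zeta_\infty$ uniformly. Since $\zeta_\infty=y+\pi*\zeta_\infty$,
$$\zeta-\zeta_\infty=(T\zeta_\infty-\zeta_\infty)+T\big(\pi*(\zeta-\zeta_\infty)\big).$$
The iteration in (ii) yields $\|\zeta-\zeta_\infty\|_\infty\le u_0\|T\zeta_\infty-\zeta_\infty\|_\infty\to0$. ∎

**Lemma 3 (Self-loops and loop-free targets).** *Under Assumption 1, the law of $Y_k$ determines all self-loops and all edges into types without a self-loop.*

*Proof.* By Lemma 1, the law determines $\ell$ near $q\boldsymbol e_b$ for every $q<0$. At this point the history term lies in $[\log p_0,0]$. If $\alpha_{bb}=0$, then $\ell(q\boldsymbol e_b)=q\mu_b\int E_b+O(1)$. Otherwise it is $O(\log|q|)$ by Lemma 2(i). This identifies the self-loop.

Let $\alpha_{bb}=0$ and $a\ne b$. At $q\boldsymbol e_b$,
$$f:=\partial_{z_a}F_a=E_ae^{q\phi_{ab}*E_b},\qquad g:=\partial_{z_a}F_b=qE_b(\phi_{ba}*f)\le0.$$
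Therefore $H(q):=\partial_{z_a}\ell(q\boldsymbol e_b)=\langle\mu_a+\bar\xi_a,f\rangle+\langle\mu_b+\bar\xi_b,g\rangle$, where
$$0\le\bar\xi_v:=\frac{\widehat{\mathbb E}[\xi_ve^{\langle\xi_b,F_b\rangle}]}{\widehat{\mathbb E}e^{\langle\xi_b,F_b\rangle}}\le\frac{\bar\alpha\,\widehat{\mathbb E}N_0}{p_0}.$$

If $\alpha_{ab}>0$, then $(\phi_{ab}*E_b)(s)\ge cs$, so $\int f=O(1/|q|)$ and $g=O(1)$. Thus $H$ is bounded and $\limsup_{q\to-\infty}H\le0$.

If $\alpha_{ab}=0$, then $f=E_a$. Either $\alpha_{ba}>0$ and $H\to-\infty$, or $\alpha_{ba}=0$ and $H\ge\mu_a\int E_a>0$. These alternatives identify the edge. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

Write $r_v=\mu_v/\alpha_{vv}$ whenever $\alpha_{vv}>0$.

*Proof of Theorem 2.* By Lemma 3, the self-loops agree, and $b$ has a self-loop in both models.

**Step 1: the edge removes the dependence on $z_a$.** Work in the second model. Fix $z_v\in[0,1]$ for $v\ne b$, and let $z_b=q\to-\infty$. Put $J_v(s)=\int_0^sF_v$. Flatness gives
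$$e^{X(s)}=1+Q\int_0^sE_b\exp\Big\{\sum_{w\ne b}\alpha_{bw}J_w\Big\},\qquad J_v'=z_vE_v\exp\Big\{\sum_{w\ne b}\alpha_{vw}J_w-\frac{\alpha_{vb}}{\alpha_{bb}}X\Big\}\tag{8}$$
for $v\ne b$, with $0\le J_v'\le1$. Since $\alpha_{ab}>0$,
$$J_a(\Delta)\le\int_0^\Delta(1+cQs)^{-\alpha_{ab}/\alpha_{bb}}ds\longrightarrow0.$$

Let $J^0$ be the solution with $z_a$ replaced by zero, and put $e(s)=\sum_{v\ne b}\sup_{[0,s]}|J_v-J_v^0|$. By Lemma 2(ii), the two functions $X$ differ by at most $Ce(s)$ on $[0,s]$. Equation (8) then gives $e(s)\le J_a(\Delta)+C\int_0^se$. By Gronwall's inequality,
$$\ell(\boldsymbol z)-\ell(\boldsymbol z|_{z_a=0})\longrightarrow0.\tag{9}$$
Lemma 1 transfers (9) to the first model, in which we work from now on.

**Step 2: a moment identity.** Let $\mathcal S\subset V\setminus\{a,b\}$ contain all children of its members. Set $z_v=1$ on $\mathcal S$, set $z_a=z\in[0,1]$, and set the other coordinates except $z_b$ to zero. Then $F_v\equiv1$ on $\mathcal S$.

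Put $\gamma_v=\sum_{w\notin\mathcal S}\alpha_{vw}$. As $\alpha_{ab}=0$, we have $J_a'=ze^{-\gamma_as+\alpha_{aa}J_a}$, independently of $q$. Substituting (8) into (9) gives
$$e^{\mu_aJ_a(\Delta)/r_b}=\mathbb E\,e^{\alpha_{ba}J_a(\sigma)},\tag{10}$$
where $\sigma$ has density proportional to $e^{-\gamma_bs}$ on $[0,\Delta]$. The left side exceeds one for $z>0$, so $\alpha_{ba}>0$.

Let $\theta(s)=\int_0^se^{-\gamma_au}du$ and $R=\theta(\sigma)/\theta(\Delta)$. The density of $R$ at $\theta(s)/\theta(\Delta)$ is proportional to $e^{(\gamma_a-\gamma_b)s}$. It is therefore bounded above and away from zero on $[0,1]$.

**Step 3: only the uniform law is possible.** If $\alpha_{aa}=0$, then $J_a=z\theta$, and (10) says that $R$ has the moment generating function of a constant. This is impossible, so $\alpha_{aa}>0$ and $e^{-\alpha_{aa}J_a}=1-\alpha_{aa}z\theta$.

With $r=r_a/r_b$, $\rho=\alpha_{ba}/\alpha_{aa}$ and $x=\alpha_{aa}z\theta(\Delta)$, identity (10) becomes $(1-x)^{-r}=\mathbb E(1-xR)^{-\rho}$. Comparing coefficients gives
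$$\mathbb ER^n=\frac{r(r+1)\cdots(r+n-1)}{\rho(\rho+1)\cdots(\rho+n-1)}.$$
The case $n=1$ shows that $r<\rho$. Moments determine laws on $[0,1]$, so $R\sim\mathrm{Beta}(r,\rho-r)$. The only beta density bounded above and away from zero is the uniform density. Hence $r=1$, $\rho=2$ and $\gamma_a=\gamma_b$. Taking $\mathcal S=\varnothing$ proves (4).

Finally, let $\mathcal S$ consist of the types other than $a$ with no directed path to $a$. This set contains the children of its members, and it excludes $b$ because $b\to a$. Then $\gamma_a=\gamma_b\ge\alpha_{ba}>\alpha_{aa}$. So $a$ has a child other than itself outside $\mathcal S$, which places $a$ on a directed cycle of length at least two. ∎

*Proof of Corollary 1.* By Theorem 2, equivalent flat models have the same self-loops and the same adjacent pairs. Each adjacent pair has three possible states, which gives the upper bound. For $d=2$, a cycle through $a$ would contain the missing edge $a\to b$, so $M_2=1$.

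For the lower bounds, apply Theorem 1 with $m=d$ to one type with kernel $\alpha\mathbf 1_{[0,\Delta)}$, where $\alpha\Delta<1$. The resulting models are stable, and $u\to v$ is absent exactly when $K_{uv}=-1$. A unit circulation on a triangle, its negative and the zero matrix give $M_d\ge3$.

Now choose an antisymmetric matrix $K^0$ uniformly among those with entries in $\{-1,0,1\}$. Its row sums $b_u$ add to zero. By Hoeffding's inequality, the following hold with probability $1-o(1)$:

- $|b_u|\le d^{2/3}$ for every $u$;
- every pair $u\ne w$ is joined by at least $d/10$ paths $u,v,w$ of distinct vertices with $K^0_{uv}=K^0_{vw}=0$.

For each unordered pair $\{u,w\}$, send the signed amount $(b_w-b_u)/d$ from $u$ to $w$, divided equally among these paths. The resulting antisymmetric flow $f$ has row sums $-b_u$ and is supported on the zero entries of $K^0$. Each pair of vertices is a step of at most $2d$ paths, and each path carries at most $20d^{-4/3}$. Thus $|f_{uv}|\le40d^{-1/3}<1$ for large $d$.

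The matrix $K=K^0+f$ is admissible in Theorem 1 and has the same entries equal to $-1$ as $K^0$. Those entries determine $K^0$, so we obtain $(1-o(1))3^{\binom d2}$ distinct graphs. ∎

### B.4 Proof of Theorem 3

For $a\ne b$, write $\ell(z,q)$ for the value at $z_a=z$, $z_b=q$, with all other coordinates zero. We first describe a present edge and then show that an absent edge cannot imitate it.

**Lemma 4 (A present edge suppresses its source).** *Suppose $\phi_{bb}$ is peaked and $\alpha_{ab}>0$. For large $|q|$, all points $(z,q)$ with $|z|\le L^2$ are regular, and*
$$\sup_{|z|\le L^2}|\ell(z,q)-\ell(0,q)|\longrightarrow0\qquad(q\to-\infty).$$

*Proof.* Choose $\eta\le\Delta$ with $\phi_{ab}\ge\alpha_{ab}/2$ on $[0,\eta]$. As long as the solution exists and $\int_0^s|F_a|\le1$, the forcing $y=\phi_{ba}*F_a$ is bounded by $\bar\alpha$. Lemma 2(i)–(iii) then gives, for some $\gamma\in(0,1)$,
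$$|F_a(s)|\le CL^2e^{-c[X^0(s)-X^0(s-\eta)]}\le CL^2(1+Qs)^{-\gamma}.$$
The right side has integral $O(L^2Q^{-\gamma})$. For large $Q$, the integral of $|F_a|$ therefore never reaches one, and the solution continues to $\Delta$. Uniformly in $z$, we have $\|F_a\|_1\to0$ and $\|X^y-X^0\|_\infty\to0$. This proves regularity and handles the first term of (2).

Since $\xi_b$ is monotone, integration by parts gives
$$|\langle\xi_b,(X^y-X^0)'\rangle|\le2\bar\alpha N_0\|X^y-X^0\|_\infty.$$
The exponents in the history terms at $(z,q)$ and $(0,q)$ thus differ by at most $\varepsilon_qN_0$, where $\varepsilon_q\to0$. The exponent at $(0,q)$ is nonpositive, so the expectations differ by at most $\widehat{\mathbb E}(e^{\varepsilon_qN_0}-1)\to0$. Both are at least $p_0$, so their logarithms also differ by $o(1)$. ∎

**Lemma 5 (Blow-up on the positive axis).** *Let $\alpha_{aa}>0$. The values $z\ge0$ for which $f_z=zE_ae^{\phi_{aa}*f_z}$ has a continuous solution on $[0,\Delta]$ form an interval $[0,z_*)$, with $0<z_*<\infty$. On this interval, $f_z$ is a power series in $z$ with nonnegative coefficients. Put $B_z(s)=\alpha_{aa}\int_0^sf_z$. As $z\uparrow z_*$, we have $B_z(\Delta)\to\infty$, while $B_z(\Delta-\eta)$ stays bounded for every $\eta>0$.*

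*Proof.* The Picard iterates from zero are power series with nonnegative coefficients, and they increase coefficientwise. A solution exists exactly when they stay uniformly bounded, and it is then their limit. The admissible values thus form an interval, which has the form $[0,z_*)$ by Lemma 1.

Take $\eta\le\Delta$ small enough that $\phi_{aa}\ge\alpha_{aa}/2$ on $[0,2\eta]$. For $s_0\in[0,\Delta-\eta]$, the function $m(s)=B_z(s)-B_z(s_0-\eta)$ satisfies $m'\ge cze^{m/2}$ on $[s_0,s_0+\eta]$. Integration gives
$$cz\eta\le2e^{-m(s_0)/2}.$$
Since $m(s_0)\ge0$, this proves $z_*<\infty$. It also bounds $m(s_0)$ for $z\ge z_*/2$, and summing finitely many increments bounds $B_z(\Delta-\eta)$.

If $B_z(\Delta)$ stayed bounded, so would $f_z\le ze^{B_z(\Delta)}$. The monotone limit would then solve the equation at $z_*$, a contradiction. ∎

*Proof of Theorem 3.* By Lemma 3, only edges into a type $b$ with a self-loop remain. Suppose $a\to b$ is present in the second model and absent from the first. All parameters below belong to the first model, in which $F_a$ does not depend on $q$.

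**Step 1: source without a self-loop.** If $\alpha_{aa}=0$, then $F_a=zE_a$. Every term of (2) is nonpositive at $(-L^2,q)$, so $\ell(-L^2,q)\le-cL^2$. Lemma 2(i) gives $\ell(0,q)\ge-CL$. The two models agree on the nonpositive quadrant, so this contradicts Lemma 4.

**Step 2: the limit $q\to-\infty$.** Let $\alpha_{aa}>0$. Then $F_a=f_z$, and the forcing in (5) is $y=\phi_{ba}*f_z$. The point $(z,q)$ is regular for all $z\in[0,z_*)$ if $k=1$. If $k\ge2$, it is regular for all sufficiently small $z\ge0$, independently of $q$. For these $z$, Lemmas 1 and 4, applied along the path through $(0,q)$, give
$$\ell(z,q)-\ell(0,q)\longrightarrow0.\tag{11}$$
By Lemma 2(iv), the contribution of the first term of (2) to this difference tends to
$$D(z)=\langle f_z,w\rangle,\qquad w(s)=\mu_a-r_b\,(U*\phi_{ba})(\Delta-s).$$
The function $w$ is bounded, and $w(s)\to\mu_a-r_b\alpha_{ba}$ as $s\uparrow\Delta$. With $\rho=\alpha_{ba}/\alpha_{aa}$, Lemma 5 gives
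$$D(z)=\big(r_a-\rho r_b+o(1)\big)B_z(\Delta)\qquad(z\uparrow z_*).\tag{12}$$

**Step 3: the opposite order of limits, for $k=1$.** There is no history term, so $D\equiv0$. By (12), $r_a=\rho r_b$, and in particular $\rho>0$.

Now fix $q$ with $|q|$ large and $L^2>z_*$. The second model is regular on $[0,z_*]\times\{q\}$, so $\ell(z,q)$ stays bounded as $z\uparrow z_*$. In the first model, writing $B=B_z$ and $X=X^y$,
$$\ell(z,q)=r_b\,[\rho B(\Delta)-X(\Delta)].\tag{13}$$

Put $\rho_0=\max(\rho-1,0)<\rho$. Choose $\varepsilon\in(0,1)$ with $(\rho_0+\varepsilon)/(1-\varepsilon)<\rho$. Then choose $\eta\le\Delta$ such that $\phi_{vv}(\eta)\ge(1-\varepsilon)\alpha_{vv}$ for $v=a,b$. In the rest of this step, constants may depend on the fixed $q$, and $z\ge z_*/2$.

Since $y\le\rho B$ and $X'\le Qe^y$, both $B$ and $X$ are bounded on $[0,\Delta-\eta]$, uniformly in $z$. On $[\Delta-\eta,\Delta]$, their equations therefore give
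$$B'\ge ce^{(1-\varepsilon)B},\qquad X'\le Ce^{\rho B-(1-\varepsilon)X}.$$
Hence $e^{(1-\varepsilon)X}X'\le Ce^{(\rho_0+\varepsilon)B}B'$. Integration yields
$$(1-\varepsilon)X(\Delta)\le(\rho_0+\varepsilon)B(\Delta)+C.$$
By the choice of $\varepsilon$, (13) tends to $+\infty$ as $z\uparrow z_*$. This is a contradiction.

**Step 4: later windows.** Let $k\ge2$, and let $\mathcal Z$ be the event that $\xi_b=0$ almost everywhere. Outside $\mathcal Z$, monotonicity bounds $\xi_b$ away from zero on an interval. Lemma 2(ii)–(iii) then gives $\langle\xi_b,F_b\rangle\to-\infty$. For small $z\ge0$, dominated convergence turns (11) into
$$\Psi(z):=\widehat{\mathbb E}\big[\mathbf 1_{\mathcal Z}\,e^{\langle\xi_a,f_z\rangle}\big]=\Psi(0)e^{-D(z)}.$$

By Tonelli's theorem, $\Psi$ is a power series with nonnegative coefficients on $[0,z_*)$, possibly taking the value $+\infty$. The right side is analytic in the disc $|z|<z_*$, because $w$ is bounded and $f_z$ has nonnegative coefficients. The two series have the same coefficients, so the identity holds throughout $[0,z_*)$. In particular, $\Psi(z)\le e^{CB_z(\Delta)}$.

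Choose $\eta\le\Delta$ with $\phi_{aa}\ge\alpha_{aa}/2$ on $[0,2\eta]$. For every $n$, there is positive probability that the past consists of exactly $n$ events, all of type $a$ and all within $\eta$ of the start of the window. This event lies in $\mathcal Z$ because $\phi_{ab}=0$. On it, $\xi_a\ge n\alpha_{aa}/2$ on $[\Delta-\eta,\Delta]$. Lemma 5 therefore gives $\Psi(z)\ge c_ne^{nB_z(\Delta)/2}$ with $c_n>0$. Taking $n>2C$ and $z\uparrow z_*$ gives the final contradiction. ∎

### B.5 Proof of Theorem 4

**Step 1: family trees.** Erasing types turns both models into the univariate process with baseline $3\mu$ and kernel $3\alpha e^{-\beta t}$. To restore types, give each root a uniform type, and give a child of a type-$u$ event type $v$ with probability $A^\pm_{uv}/3$.

Label the $m$ events of a cluster within the window in birth order. Its tree $\tau$ is specified by parents $p(i)<i$. The expected number of clusters with tree $\tau$ is the same in both models, namely
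$$\lambda_\tau=3\mu(3\alpha)^{m-1}\int_{0<t_1<\dots<t_m<\Delta}\ \prod_{i=2}^me^{-\beta(t_i-t_{p(i)})}\prod_{i=1}^me^{-3\alpha\int_0^{\Delta-t_i}e^{-\beta u}du}\,d\boldsymbol t.\tag{14}$$

Let $p_\tau^\pm(y)$ be the probability that $\tau$ receives the count vector $y$. This does not depend on $\beta$. The numbers of clusters with the various count vectors are independent Poisson variables with means
$$\nu^\pm(y)=\sum_\tau\lambda_\tau p_\tau^\pm(y),$$
and $\ell(\boldsymbol z)=\sum_y\nu^\pm(y)\boldsymbol z^y$.

At $\beta=0$, all trees of a given size have equal positive weight, and Theorem 1 gives $\nu^+=\nu^-$. Hence $\sum_\tau p_\tau^+(y)=\sum_\tau p_\tau^-(y)$. For $\beta>0$, the weights of trees of size $m$ differ by a factor of at most $e^{(m-1)\beta\Delta}$. Thus
$$\nu^\pm(y)\le e^{(|y|-1)\beta\Delta}\,\nu^\mp(y).\tag{15}$$

**Step 2: low counts.** Rotating the three types preserves each model, and transposing two types exchanges the models. Therefore $\nu^+(y)=\nu^-(y)$ whenever two coordinates of $y$ coincide. For $|y|\le3$, it remains to compare $\nu^+(2,1,0)$ with $\nu^+(1,2,0)$.

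Under $A^+$, a type-2 event has no type-1 children. For $m\ge2$, the count $(m-1,1,0)$ thus requires the type-2 event to be a leaf, and the count $(1,m-1,0)$ requires the type-1 event to be the root. If $\tau$ has $l$ leaves and its root has $j$ children, then
$$p_\tau^+(m-1,1,0)-p_\tau^+(1,m-1,0)=3^{-m}(2l-2^j).\tag{16}$$
For $m=3$, the pair $(l,j)$ is $(1,1)$ or $(2,2)$, so (16) vanishes. Hence $\nu^+=\nu^-$ on $|y|\le3$. Both models have $\Pr(Y_1=0)=e^{-3\mu\Delta}$, and exponentiating $\ell$ proves (i).

**Step 3: the lower bound.** The Hellinger affinity of the two families of Poisson variables is $e^{-\mathcal H}$, where
$$\mathcal H=\tfrac12\sum_y\big(\sqrt{\nu^+(y)}-\sqrt{\nu^-(y)}\big)^2.$$
Let $M$ be the size of a cluster whose root is uniform in the window. By (15) and Step 2,
$$\mathcal H\le\frac{(\beta\Delta)^2}{8}\sum_{|y|\ge4}(|y|-1)^2\,[\nu^+(y)+\nu^-(y)]=\frac{3\mu\Delta(\beta\Delta)^2}{4}\,\mathbb E\big[(M-1)^2\mathbf 1_{\{M\ge4\}}\big].$$

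By comparison with a Yule process, $M-1$ is stochastically dominated by a geometric variable on $\{0,1,\dots\}$ with mean $\omega=e^{3\alpha\Delta}-1$. That variable has third factorial moment $6\omega^3$. Since
$$(M-1)^2\mathbf 1_{\{M\ge4\}}\le\tfrac32(M-1)(M-2)(M-3),$$
we obtain $\mathcal H\le\frac{27}{4}\mu\Delta(\beta\Delta)^2\omega^3$.

The counts are a function of the Poisson variables, so $n$ records have affinity at least $e^{-n\mathcal H}$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. Thus $2\delta\ge\frac12e^{-2n\mathcal H}$, which proves (ii).

**Step 4: matching tests.** Assume the conditions of (iii). All constants in this step are absolute.

For $m=4$, expression (16) is nonzero for only two trees. It equals $2/81$ for the fork, in which $p(3)=p(4)=2$, and $-2/81$ for the star, in which $p(3)=p(4)=1$. Since the lower-order coefficients agree,
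$$P^+(3,1,0)-P^-(3,1,0)=\tfrac{2}{81}e^{-3\mu\Delta}(\lambda_{\rm fork}-\lambda_{\rm star}).$$
In (14), the star integrand is the fork integrand multiplied by $e^{-2\beta(t_2-t_1)}$. Their difference is at least $c\beta(t_2-t_1)$, so the probability gap is at least $c\mu\alpha^3\beta\Delta^5$. Each probability is at most
$$\Pr(|Y_1|=4)\le\frac{\Delta^4}{4!}\prod_{j=0}^3(3\mu+3j\alpha)\le81\mu\alpha^3\Delta^4.$$

By Bernstein's inequality, two Bernoulli means that are at most $p$ and differ by at least $g$ can be distinguished with error $\delta$ from $Cpg^{-2}\log(1/\delta)$ samples. Thresholding the frequency of $(3,1,0)$ therefore attains the rate in (iii), and (ii) gives the matching lower bound.

With half-windows, use the event that the record consists of one type-1 event in the first half and one type-2 event in the second. Its density is
$$\mu\big(\mu+\alpha A_{12}^\pm e^{-\beta(t_2-t_1)}\big)$$
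times a survival factor in $[c,1]$ that is common to both models. The two probabilities are at most $C\mu\alpha\Delta^2$ and differ by at least $c\mu\alpha\Delta^2$. The same Bernoulli test proves the last claim. ∎
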